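\documentclass[DIV12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\gc}{\mathsf{GC}^2}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\shr}{\mathrm{SHR}}
\newcommand{\elt}{\mathrm{Elt}}
\newcommand{\lp}{\mathrm{Loop}}
\newcommand{\nq}{\mathrm{Neq}}
\DeclareMathOperator{\dom}{dom}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Rule Bodies as Queries:\\ A Short Decidability Proof for\\
Head-Non-Looping Frontier-One Rules and $\gc$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amarilli and Benedikt showed that conjunctive query answering is decidable under
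two kinds of constraints taken together: frontier-one existential rules with
non-looping heads, on relations of any arity, and sentences of the guarded
two-variable fragment with counting ($\gc$), on relations of arity at most two.
Their proof reduces the problem to query answering for $\gc$. It replaces each
rule by exponentially many rules with tree-shaped bodies, and justifies this by
unraveling models.

We give a short reduction to the same problem that needs neither step: the rule
bodies are moved, as they are, into the query. The reduction runs in polynomial
time, translates the data separately from the constraints and query, and is also
correct on finite models. Hence, for these constraints, both unrestricted and
finite query answering are decidable and co-NP-complete in data complexity. We
also give a short proof that unrestricted query answering stays decidable with
functional dependencies on the higher-arity relations, provided that the rules
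are single-head and non-conflicting.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The \emph{query answering} problem (QA) asks whether a conjunctive query holds in
every structure that contains some given data and satisfies some given
constraints. Two families of constraints are widely used for it. Description
logics offer disjunction, negation and counting on unary and binary relations.
Many of them embed in $\gc$, the guarded two-variable fragment with counting, for
which Pratt-Hartmann proved QA decidable~\cite{PH09}. Existential rules lack
these features but apply to relations of any arity. QA is decidable, for
instance, for \emph{frontier-one} rules, whose body and head share a single
variable~\cite{BLMS09}.

Amarilli and Benedikt~\cite{AB15} asked when the two families can be used
together. They found that QA is undecidable for $\gc$ with arbitrary frontier-one
rules. Their main theorem is that it becomes decidable if the rule heads satisfy
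an acyclicity condition, called \emph{non-looping}. The bodies are unrestricted,
and they account for most of the proof, because a cyclic body cannot in general
be written with two variables. So each rule is \emph{treeified} into
exponentially many rules, which depend on the data, and an \emph{unraveling} of
models shows that this does not change the answer.

Must the bodies be written in $\gc$ at all? The problem that we reduce to already
has a place where cyclic patterns are allowed, namely the query. A frontier-one
rule says that its body never matches at an element where its head fails. If a
fresh unary relation marks these elements, then the rule just forbids a
conjunctive query, and only the head remains to be expressed in~$\gc$.

We first use this observation (Section~\ref{sec:main}) to prove the theorem
of~\cite{AB15} in full. The proof has three steps: move the bodies into the
query, encode higher-arity tuples with binary relations, and merge the resulting
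union of queries into one query. No step does more to a model than add or remove
some auxiliary elements and relations. The reduction is polynomial, and it yields
two results for $\gc$ with head-non-looping frontier-one rules that the original
argument did not: co-NP data complexity, and decidability over finite models.

We then turn (Section~\ref{sec:fds}) to the second decidability result
of~\cite{AB15}, which allows functional dependencies on higher-arity relations
when the frontier-one rules are single-head and non-conflicting. It was proved
with a second, more delicate unraveling. We obtain it, again for unrestricted
models, from a chase that adds one copy of a fixed structure at each step.

Apart from textbook logic, we rely on one outside result: Pratt-Hartmann's
theorem on answering a single conjunctive query under $\gc$ constraints. It is
the special case of the main theorem where there are no rules, and the proof
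of~\cite{AB15} rests on it too. That theorem already deals with cycles in the
query. Our point is that this work does not have to be done again for the rules.

\paragraph{Related work.}
The closest work is~\cite{AB15}, which contains the only earlier proofs of these
two decidability results that we know. We keep from it the binary encoding of
tuples, in a lighter form, the translation of non-looping conjunctions to~$\gc$,
and the case distinction on equalities in the data in Section~\ref{sec:fds}. We
reprove all that we use.

The idea of our first step comes from guarded negation. B\'ar\'any, ten Cate and
Segoufin~\cite{BCS15} name subformulae by fresh relations so as to reduce
satisfiability in that logic to answering unions of conjunctive queries under
guarded constraints~\cite{BGO14}. Their logic has no counting. Rosati~\cite{Ros06}
also handles rules on top of a description logic by passing their bodies to a
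query entailment test, in the setting of weakly safe Datalog.

Our third step is a version for $\gc$ of a familiar device, which simulates a
disjunction of queries by letting the unused disjuncts match on dummy elements;
see~\cite{GP03,BMMP16} for gadgets of this kind. Splitting queries into connected
components is also standard~\cite{GHLS08}. Last, the reason why our chase
respects functional dependencies is the usual one for non-conflicting
rules~\cite{CGP12}. What we contribute is the observation that these simple tools
suffice, so that treeification and unraveling can be dropped.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Facts, queries, countermodels.}
A \emph{signature} $\sigma$ is a finite set of relations of arity at least one.
We split it into $\sigma_{\leq 2}$, the unary and binary relations, and
$\sigma_{>2}$, the \emph{higher-arity} ones. It is \emph{arity-two} if
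$\sigma_{>2}$ is empty. Interpretations have non-empty domains and may be
infinite.

A \emph{conjunction of atoms} is viewed as a finite non-empty set of atoms,
without constants or equality. A \emph{match} of it in an interpretation~$\calI$
is a map from its variables to $\dom(\calI)$, not necessarily injective, that
makes all atoms true. Its \emph{Gaifman graph} has the variables as vertices, and
joins two distinct variables if they occur in a common atom. The connected
components of this graph split the conjunction into its \emph{components}. A
\emph{conjunctive query} (CQ) is the existential closure of a conjunction of
atoms, and a \emph{UCQ} is a disjunction of CQs. The data is given by a
\emph{fact}, which is a conjunction of atoms that we also read as its existential
closure.

An \emph{instance} $(F,\Theta,Q)$ consists of a fact, a first-order sentence (the
constraints), and a UCQ. A \emph{countermodel} of it is a model of
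$F \wedge \Theta \wedge \neg Q$. Given an instance where $Q$ is a single CQ,
\emph{QA} asks whether it has no countermodel, and \emph{finite QA} asks whether
it has no finite countermodel. In \emph{data complexity}, $\Theta$ and $Q$ are
fixed. We call two instances \emph{equivalent} if they agree on the existence of
a countermodel and also on the existence of a finite countermodel.

\paragraph{Existential rules.}
A \emph{frontier-one rule} is a sentence
\[
  \tau:\quad \forall x\,\mathbf{z}\;
  \big(\phi_\tau(x,\mathbf{z}) \rightarrow \exists \mathbf{y}\;
  \psi_\tau(x,\mathbf{y})\big)
\]
whose \emph{body} $\phi_\tau$ and \emph{head} $\psi_\tau$ are conjunctions of
atoms sharing exactly the \emph{frontier variable}~$x$. We identify a finite set
of rules with its conjunction.

A \emph{Berge cycle} of length $n \geq 2$ in a conjunction is a sequence
$A_1,u_1,\ldots,A_n,u_n$ of distinct atoms $A_i$ and distinct variables $u_i$
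such that $u_i$ occurs in $A_i$ and in $A_{i+1}$, where $A_{n+1}=A_1$.
Following~\cite{AB15}, the conjunction is \emph{non-looping} if all its Berge
cycles have length two and use no higher-arity atom, and a rule is
\emph{head-non-looping} if its head is non-looping. This is always so for a
\emph{single-head} rule, whose head is one atom.

\paragraph{Arity-two constraints.}
We use the syntax of~\cite{PH09} for $\gc$, which includes that of~\cite{AB15}.
Formulae use the variables $x$ and~$y$, equality, and the relations
of~$\sigma_{\leq 2}$. A \emph{guard} is a binary atom or an equality that
contains both variables. The class $\gc$ is generated from the atoms by:
\begin{itemize}
\item Boolean connectives;
\item $\forall u\,\theta$ and $\exists u\,\theta$, where $\theta$ has at most one
  free variable;
\item $\forall u\,(\gamma\rightarrow\theta)$ and
  $\mathsf{Q}u\,(\gamma\wedge\theta)$, where $\gamma$ is a guard and $\mathsf{Q}$
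  is $\exists$, $\exists^{\leq n}$, $\exists^{\geq n}$ or~$\exists^{=n}$.
\end{itemize}

\begin{theorem}[Pratt-Hartmann \cite{PH09}]
\label{thm:ph}
On arity-two signatures, QA and finite QA for a $\gc$ sentence and a CQ are
decidable. Both are co-NP-complete in data complexity.
\end{theorem}

Decidability is meant with the sentence and the query as part of the input, which
is how the result is used in~\cite{AB15}; see also~\cite[Section~I]{AB20}.

\paragraph{Relativization.}
For a sentence $\theta$ and a fresh unary relation~$P$, we write $\theta^P$ for
the result of deleting vacuous quantifiers and restricting all others to~$P$. If
$P^{\calJ}$ is non-empty, then $\calJ\models\theta^P$ iff the restriction of
$\calJ$ to $P^{\calJ}$ satisfies~$\theta$. If $\theta$ is in $\gc$ then so is
$\theta^P$, as the atom $P(u)$ can be placed after the guard, when there is one.
If $\theta$ is a fact or a CQ, then $\theta^P$ simply has an extra atom $P(u)$
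for each variable~$u$.

\section{From Rule Bodies to Queries}
\label{sec:main}

Our main result is the following. Its last sentence is Theorem~4.3
of~\cite{AB15}, and follows from the rest by Theorem~\ref{thm:ph}.

\begin{theorem}
\label{thm:main}
Given a fact $F$, a $\gc$ sentence $\Sigma$ on $\sigma_{\leq 2}$, a set $\Delta$
of head-non-looping frontier-one rules on~$\sigma$, and a CQ~$q$, we can compute
in polynomial time an instance $(F',\Sigma',q')$ equivalent to
$(F,\Sigma\wedge\Delta,q)$, where the signature is arity-two, $\Sigma'$ is in
$\gc$, and $q'$ is a CQ. Moreover, $F'$ depends only on~$F$, and $\Sigma'$ and
$q'$ do not depend on~$F$. In particular, QA is decidable for $\gc$ constraints
together with head-non-looping frontier-one rules.
\end{theorem}

We present the three steps of the reduction in turn, and then draw the
consequences for complexity.

\paragraph{Moving the bodies.}
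For each rule $\tau\in\Delta$, take a fresh unary relation $N_\tau$, and split
$\tau$ into a \emph{head axiom} and a \emph{violation query}:
\[
  \eta_\tau := \forall x\;\big(N_\tau(x)\vee\exists\mathbf{y}\;
  \psi_\tau(x,\mathbf{y})\big),
  \qquad
  q_\tau := \exists x\,\mathbf{z}\;\big(\phi_\tau(x,\mathbf{z})\wedge
  N_\tau(x)\big).
\]

\begin{lemma}[Splitting]
\label{lem:split}
The instance $(F,\Sigma\wedge\Delta,q)$ is equivalent to
\[
  \Big(F,\;\; \Sigma\wedge\bigwedge_{\tau\in\Delta}\eta_\tau,\;\;
  q\vee\bigvee_{\tau\in\Delta}q_\tau\Big).
\]
\end{lemma}

\begin{proof}
In a countermodel of the first instance, interpret $N_\tau$ as the set of
elements $a$ for which $\exists\mathbf{y}\,\psi_\tau(a,\mathbf{y})$ is false.
Then $\eta_\tau$ holds, and $q_\tau$ fails because a match of it would
violate~$\tau$. Conversely, take a countermodel of the second instance, and
suppose that $\phi_\tau(a,\mathbf{b})$ holds. As $q_\tau$ fails, $N_\tau(a)$ is
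false, so $\eta_\tau$ gives $\exists\mathbf{y}\,\psi_\tau(a,\mathbf{y})$. Thus
$\tau$ holds. The domain is unchanged in both directions.
\end{proof}

This lemma is what replaces treeification and unraveling. The bodies are now part
of the query, where their shape is irrelevant.

\paragraph{Shredding.}
Next we remove the higher-arity relations. The new signature has the unary and
binary relations of the old one, a fresh unary relation $\elt$, and fresh binary
relations $R_1,\ldots,R_n$ for each relation $R$ of arity $n>2$.

\begin{definition}
The \emph{shredding} $\shr(\theta)$ of a sentence $\theta$ is obtained from
$\theta^{\elt}$ by replacing each higher-arity atom $R(u_1,\ldots,u_n)$ with
\begin{equation}
\label{eq:shred}
  \exists t\;\big(R_1(t,u_1)\wedge\cdots\wedge R_n(t,u_n)\big),
\end{equation}
where $t$ is a fresh variable.
\end{definition}

After moving quantifiers to the front, the shredding of a fact or CQ is again a
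fact or CQ. Unlike~\cite{AB15}, we put no constraints on the~$R_i$: one element
$t$ may stand for several tuples, and one tuple may have several such elements.

\begin{lemma}[Shredding]
\label{lem:shred}
Every instance $(F,\Theta,Q)$ is equivalent to $(\shr(F),\shr(\Theta),\shr(Q))$.
\end{lemma}

\begin{proof}
Any interpretation $\calJ$ of the new signature with $\elt^{\calJ}\neq\emptyset$
defines an interpretation $\calI$ of the old one. Its domain is $\elt^{\calJ}$,
its unary and binary relations are inherited from~$\calJ$, and a higher-arity
relation $R$ holds on those tuples over $\elt^{\calJ}$ that
satisfy~\eqref{eq:shred} in~$\calJ$. By induction on formulae,
$\calJ\models\shr(\theta)$ iff $\calI\models\theta$.

Now, every model of $\shr(F)$ has $\elt^{\calJ}\neq\emptyset$, and $\calI$ is
finite if $\calJ$ is. Conversely, every $\calI$ is defined by some~$\calJ$, which
is finite if $\calI$ is: let $\elt^{\calJ}:=\dom(\calI)$, and for each
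higher-arity $R$ and each $\mathbf{a}\in R^{\calI}$, add a new element $t$ with
$(t,a_i)\in R_i^{\calJ}$ for all~$i$.
\end{proof}

The sentence $\shr(\Sigma)=\Sigma^{\elt}$ is in~$\gc$. The same is true of the
head axioms, and this is the only place where the condition on heads is used:

\begin{lemma}
\label{lem:heads}
If $\psi_\tau$ is non-looping, then $\shr(\eta_\tau)$ can be rewritten in
polynomial time to a logically equivalent $\gc$ sentence.
\end{lemma}

Indeed, the Gaifman graph of the shredded head is a forest, and a forest can be
described from the leaves upward with two variables. Appendix~\ref{apx:heads}
gives the details.

\begin{example}
The rule $R(x,y)\wedge S(y,z)\wedge T(z,x)\rightarrow\exists u\;V(x,u,u)$ has a
triangle as its body. Its violation query is this triangle together with the atom
$N(x)$. Its shredded head axiom is, in $\gc$:
\[
  \forall x\;\Big(\elt(x)\rightarrow N(x)\vee\exists y\,\big(V_1(y,x)\wedge
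  \exists x\,(V_2(y,x)\wedge V_3(y,x)\wedge\elt(x))\big)\Big).
\]
\end{example}

\paragraph{Removing the union.}
We now have $\gc$ constraints and a UCQ, whereas Theorem~\ref{thm:ph} concerns a
single CQ. We will take the conjunction of all components of all disjuncts, and
supply dummy elements on which all components but one match trivially.

\begin{lemma}[Merging]
\label{lem:merge}
Given a fact $F$, a $\gc$ sentence $\Theta$, and a UCQ $Q=q_1\vee\cdots\vee q_m$
on an arity-two signature, we can compute in polynomial time an instance
$(F',\Theta',q')$ equivalent to $(F,\Theta,Q)$, where the signature is arity-two,
$\Theta'$ is in $\gc$, and $q'$ is a CQ. Moreover, $F'$ depends only on~$F$, and
$\Theta'$ and $q'$ do not depend on~$F$.
\end{lemma}

\begin{proof}
Rename variables so that the $q_i$ share none. Let $C_i$ be the set of components
of~$q_i$, and let $C:=\bigcup_i C_i$. For each $c\in C$, choose a variable $x_c$
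of~$c$ and a fresh binary relation~$E_c$. Let $\lp(y)$ be the conjunction of
$U(y)$ and $R(y,y)$ over all unary $U$ and binary $R$ that occur in~$Q$. With a
fresh unary relation~$D$ and a fresh variable~$s$, set
\begin{align*}
  \alpha_c &:= \forall x\;\Big(D(x)\rightarrow\exists y\;\big(E_c(y,x)\wedge
    \lp(y)\wedge\textstyle\bigwedge_{d\in C\setminus\{c\}}E_d(y,y)\big)\Big),\\
  \Theta' &:= \Theta^D\wedge\textstyle\bigwedge_{i=1}^m\bigvee_{c\in C_i}\alpha_c,\\
  q' &:= \text{the existential closure of }
    \textstyle\bigwedge_{c\in C}\big(E_c(s,x_c)\wedge c\big),
\end{align*}
and $F':=F^D$. These have the required form, so it remains to check equivalence.

Let $\calJ$ be a countermodel of $(F',\Theta',q')$. Its restriction $\calI$ to
the non-empty set $D^{\calJ}$ satisfies $F$ and~$\Theta$. Suppose that some $q_i$
has a match $h$ in~$\calI$. Pick $c\in C_i$ such that $\calJ\models\alpha_c$, and
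let $b$ be a witness for $y$ in $\alpha_c$ when $x$ is~$h(x_c)$. Map the
variables of $c$ according to~$h$, and map all other variables of $q'$,
including~$s$, to~$b$. This is a match of $q'$ in~$\calJ$, a contradiction. So
$\calI$ is a countermodel of $(F,\Theta,Q)$.

Conversely, let $\calI$ be a countermodel of $(F,\Theta,Q)$, and call a component
\emph{failing} if it has no match in~$\calI$. Each $C_i$ contains a failing
component. Extend $\calI$ to $\calJ$ by setting $D^{\calJ}:=\dom(\calI)$ and
adding, for each failing~$c$, one new element $b_c$ with exactly the following
atoms:
\[
  \lp(b_c),\qquad E_d(b_c,b_c)\ \text{ for } d\in C\setminus\{c\},\qquad
  E_c(b_c,a)\ \text{ for } a\in\dom(\calI).
\]
Then $\alpha_c$ holds for every failing~$c$, so $\calJ$ satisfies $F'$
and~$\Theta'$. A match of $q'$ in $\calJ$ would have to send $s$ to some~$b_c$,
and hence $x_c$ into $\dom(\calI)$. As $c$ is connected, and no relation of $Q$
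links $\dom(\calI)$ to a new element, it would match all of $c$ inside~$\calI$.
But $c$ is failing. So $\calJ$ is a countermodel of $(F',\Theta',q')$.

Both constructions preserve finiteness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:split}, then Lemma~\ref{lem:shred}, rewrite the shredded
head axioms to $\gc$ by Lemma~\ref{lem:heads}, and apply Lemma~\ref{lem:merge}.
Each step takes polynomial time and gives an equivalent instance. The final fact
is $\shr(F)^D$, and $F$ plays no part in building the constraints or the query.
\end{proof}

\paragraph{Complexity.}
The reduction of~\cite{AB15} is exponential, and its output constraints depend on
the fact, so it does not transfer data complexity bounds. Finite QA is left there
for future work. Theorems~\ref{thm:main} and~\ref{thm:ph} answer both questions
for the constraints of this section, the lower bounds being those for
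$\Delta=\emptyset$:

\begin{corollary}
\label{cor:complexity}
For $\gc$ constraints together with head-non-looping frontier-one rules, QA and
finite QA are decidable and co-NP-complete in data complexity. When the
constraints and query are part of the input, each problem is polynomial-time
equivalent to the same problem for $\gc$ alone.
\end{corollary}

\section{Handling Functional Dependencies}
\label{sec:fds}

A \emph{functional dependency} (FD) on a relation $R$ states that any two
$R$-tuples that agree on a set $L$ of positions, its \emph{determiner}, also
agree on a given position. FDs with a non-empty determiner on unary and binary
relations can be written in~$\gc$. So, like~\cite{AB15}, we only consider FDs
on~$\sigma_{>2}$. Without a further condition they make QA undecidable, even for
single-head frontier-one rules~\cite[Theorem~5.1]{AB15}. The condition used there
comes from~\cite{CGP12}:

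\begin{definition}
Consider a single-head frontier-one rule with head relation~$R$, and let $S$ be
the set of head positions that hold the frontier variable. The rule is
\emph{non-conflicting} with a set $\Phi$ of FDs if, whenever an FD of $\Phi$ on
$R$ has a determiner $L\subseteq S$, we have $L=S$ and no existential variable is
repeated in the head.
\end{definition}

We now prove Theorem~5.3 of~\cite{AB15}, adding a bound on data complexity. This
section concerns unrestricted QA only.

\begin{theorem}
\label{thm:fds}
QA is decidable, with data complexity in co-NP, for constraints
$\Sigma\wedge\Delta\wedge\Phi$ where $\Sigma$ is in $\gc$, $\Phi$ is a set of FDs
on $\sigma_{>2}$, and $\Delta$ is a set of single-head frontier-one rules that
are non-conflicting with~$\Phi$.
\end{theorem}

The only property of $\gc$ that we need here is the following standard one, which
we check in Appendix~\ref{apx:copies}.

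\begin{lemma}
\label{lem:copies}
A disjoint union of one or more copies of a $\sigma_{\leq 2}$-interpretation
$\calB$ satisfies the same $\gc$ sentences as~$\calB$.
\end{lemma}

Hence we can chase with the rules without breaking~$\Sigma$, as long as we take
new elements from fresh copies of a model of~$\Sigma$. This shows that the FDs
only need to be checked on the fact (compare~\cite[Proposition~5.4]{AB15}):

\begin{proposition}
\label{prp:chase}
Let $\Sigma$, $\Delta$, $\Phi$ be as in Theorem~\ref{thm:fds}. Let $\calI$ be a
countermodel of $(F,\Sigma\wedge\Delta,q)$, with a match $h$ of $F$ such that the
image $h(F)$ of the atoms of $F$ satisfies~$\Phi$. Then
$(F,\Sigma\wedge\Delta\wedge\Phi,q)$ has a countermodel.
\end{proposition}

\begin{proof}
By the L\"owenheim--Skolem theorem, we may assume that $\calI$ is countable. Let
$\calB$ be its reduct to~$\sigma_{\leq 2}$. We build a chain
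$\calJ_0\subseteq\calJ_1\subseteq\cdots$ such that, for all~$k$:
\begin{enumerate}
\item[(i)] the reduct of $\calJ_k$ to $\sigma_{\leq 2}$ is a disjoint union of
  copies of~$\calB$;
\item[(ii)] the map $\pi$ sending each element to its original in $\calB$ is a
  homomorphism from $\calJ_k$ to~$\calI$;
\item[(iii)] $\calJ_k$ satisfies~$\Phi$.
\end{enumerate}
We start with $\calJ_0$, which is $\calB$ plus the higher-arity tuples of~$h(F)$.

Suppose that $\calJ_k$ violates a rule $\tau$ at an element~$a$: the body has a
match with $x\mapsto a$, but the head has none. By~(ii), and since
$\calI\models\tau$, the head has a match $g$ in $\calI$ with $g(x)=\pi(a)$. The
head relation $R$ is higher-arity, for otherwise $g$ would lift to the copy of
$\calB$ that contains~$a$. To form $\calJ_{k+1}$, add a fresh copy of~$\calB$,
and add the $R$-tuple $\mathbf{c}$ obtained from the head by replacing $x$
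with~$a$, and each existential variable $y$ with the fresh copy of~$g(y)$. This
repairs the violation and preserves (i) and~(ii).

For (iii), suppose that $\mathbf{c}$ agrees with an older $R$-tuple $\mathbf{d}$
on the determiner $L$ of an FD of $\Phi$ on~$R$. Outside the set $S$ of frontier
positions, $\mathbf{c}$ holds only fresh elements, so $L\subseteq S$. As $\tau$
is non-conflicting, $L=S$ and no existential variable is repeated. But then
$\mathbf{d}$, which holds $a$ at all positions of~$S$, already matched the head
with $x\mapsto a$ in~$\calJ_k$. This is a contradiction, so (iii) is preserved.

As all stages are countable, we can examine each pair $(\tau,a)$ infinitely
often, repairing it whenever it is a violation. The union $\calJ$ of the chain
then satisfies~$\Delta$, as well as (i)--(iii). It satisfies $F$ because it
contains~$h(F)$, and $\Sigma$ by (i) and Lemma~\ref{lem:copies}. By~(ii), it has
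no match of~$q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fds}]
Let $\nq$ be a fresh binary relation, and let
$\Sigma_{\neq}:=\Sigma\wedge\forall x\,\neg\nq(x,x)$. For an equivalence relation
$\sim$ on the variables of~$F$, obtain $F_\sim$ by merging equivalent variables
and then adding $\nq(u,v)$ for all distinct remaining variables $u$ and~$v$. Call
$\sim$ \emph{admissible} if the atoms of $F_\sim$ satisfy $\Phi$ when its
variables are read as distinct elements. We claim that
$(F,\Sigma\wedge\Delta\wedge\Phi,q)$ has a countermodel iff
$(F_\sim,\Sigma_{\neq}\wedge\Delta,q)$ has one for some admissible~$\sim$.

From left to right, take a match $h$ of $F$ in a countermodel, let $u\sim v$ mean
$h(u)=h(v)$, and interpret $\nq$ as inequality. The relation $\sim$ is admissible
because $h(F)$ satisfies~$\Phi$. From right to left, any match of $F_\sim$ in a
model of $\Sigma_{\neq}$ is injective. It therefore gives a match of $F$ whose
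image satisfies~$\Phi$, and Proposition~\ref{prp:chase} applies.

There are finitely many choices of~$\sim$, and single-head rules are
head-non-looping, so Theorem~\ref{thm:main} gives decidability. For fixed
constraints and query, the existence of a countermodel is in NP: guess~$\sim$,
test admissibility in polynomial time, and use Corollary~\ref{cor:complexity}
with the fixed $\Sigma_{\neq}$, $\Delta$ and~$q$.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have shown that head-non-looping frontier-one rules can be eliminated from QA
under $\gc$ constraints in polynomial time, over both unrestricted and finite
models, by treating their bodies as queries. The argument also explains why only
the heads need a restriction: they must be expressed in the constraints, whereas
the bodies need not be.

Our treatment of FDs builds infinite models, so it says nothing about finite QA
with FDs on higher-arity relations. The known solution for unary inclusion
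dependencies and FDs~\cite{AB20} is already involved, and we do not know whether
it extends to the constraints of Theorem~\ref{thm:fds}.

\appendix

\section{Proofs for Section~\ref{sec:main}: From Rule Bodies to Queries}

\subsection{Proof of Lemma~\ref{lem:heads}: Head axioms are in $\gc$}
\label{apx:heads}

Up to moving quantifiers, $\shr(\eta_\tau)$ is
\[
  \forall x\;\big(\elt(x)\rightarrow N_\tau(x)\vee
  \exists\mathbf{y}\,\mathbf{t}\;\psi'(x,\mathbf{y},\mathbf{t})\big),
\]
where $\psi'$ is obtained from $\psi_\tau$ by adding $\elt$-atoms on
$\mathbf{y}$, and replacing each higher-arity atom $A$ by binary atoms that link
a fresh variable $t_A$ to the variables of~$A$.

We first show that the Gaifman graph $G$ of $\psi'$ is a forest. Suppose that it
has a simple cycle, of length at least three. No two variables $t_A$ are
adjacent, so the cycle visits $n\geq 2$ variables $u_1,\ldots,u_n$ of
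$\psi_\tau$, in this order. It reaches each $u_i$ from the previous one either by
an edge, which comes from a binary atom $A_i$ of $\psi_\tau$, or through a
vertex~$t_{A_i}$. The $A_i$ are distinct, since the cycle repeats no edge and no
vertex. So $A_1,u_1,\ldots,A_n,u_n$ is a Berge cycle of $\psi_\tau$. If $n=2$,
the cycle in $G$ must contain some~$t_{A_i}$, so this Berge cycle uses a
higher-arity atom. Whether $n=2$ or $n>2$, this contradicts the assumption that
$\psi_\tau$ is non-looping.

Root the tree of $G$ that contains $x$ at~$x$, and root the other trees
arbitrarily. For a vertex~$v$, let $\lambda_v(x)$ be the conjunction of the atoms
of $\psi'$ whose only variable is~$v$, with $v$ renamed to~$x$ (or true, if there
are none). For a child $w$ of~$v$, let $\mu_{v,w}(x,y)$ be the conjunction of the
atoms that contain both $v$ and~$w$, with these renamed to $x$ and~$y$. There is
at least one such atom, and it serves as a guard in the following definition:
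\[
  \theta_v(x) := \lambda_v(x)\wedge\bigwedge_{w\text{ child of }v}
  \exists y\;\big(\mu_{v,w}(x,y)\wedge\theta_w(y)\big),
\]
where $\theta_w(y)$ is $\theta_w(x)$ with $x$ and $y$ exchanged throughout. By
induction from the leaves, $\theta_v$ is in $\gc$, and it holds at an element $a$
iff the atoms of the subtree rooted at $v$ have a match with $v\mapsto a$. Hence
$\exists\mathbf{y}\,\mathbf{t}\;\psi'$ is equivalent to the $\gc$ formula
$\theta_x(x)\wedge\bigwedge_r\exists x\;\theta_r(x)$, where $r$ ranges over the
other roots. This formula uses each atom of $\psi'$ once, and can be built in
polynomial time.\qed

\section{Proofs for Section~\ref{sec:fds}: Handling Functional Dependencies}

\subsection{Proof of Lemma~\ref{lem:copies}: Disjoint copies}
\label{apx:copies}

Let $\calB'$ be the disjoint union, and let $\pi$ send each of its elements to
its original in~$\calB$. We show by induction on the $\gc$ formula $\theta$ that,
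for all $a$ and $b$ in the same copy, $\calB'\models\theta(a,b)$ iff
$\calB\models\theta(\pi(a),\pi(b))$.

For atoms, this holds because $\pi$ is an isomorphism on each copy. Boolean
connectives are immediate. A guard can only hold between two elements of the same
copy, so a guarded quantifier, counting or not, ranges within the current copy,
which $\pi$ maps bijectively onto~$\calB$. Finally, an unguarded $\forall$ or
$\exists$ applies to a formula with at most one free variable. By the induction
hypothesis, this formula holds at $a$ in $\calB'$ iff it holds at $\pi(a)$
in~$\calB$, and we conclude because $\pi$ is surjective.\qed

\end{document}
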